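# Multiple Wasserstein Gradient Descent with Reused Particles: Finite-Particle Rates and Pareto Optimality for Entropic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simultaneous minimization of $K$ functionals of a probability distribution, each the sum of the negative entropy and a smooth, quadratically confining energy. Multi-target sampling is the main example. Deterministic particle methods for this problem fit their velocity fields and objective weights to the same particles that they move. We bound the effect of this reuse by the number of bits that each step extracts from the particles.

We apply the bound to two versions of Multiple Wasserstein Gradient Descent, measuring Pareto stationarity by a Stein discrepancy. When descent fields are chosen from a finite class $\mathcal U$, accuracy $\epsilon$ is reached with $O(\epsilon^{-2}\log|\mathcal U|\log K)$ particles. This is optimal in the worst case up to the factor $\log K$; we do not bound the cost of searching $\mathcal U$. For kernel fields with min-norm weights, $\tilde O(K\epsilon^{-2})$ particles suffice if the weights are rounded, and $O(K\epsilon^{-4})$ if they are exact.

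Suppose also that the energies are convex along mixtures and the fields are rich enough. Then, as the number of particles grows and the tolerances vanish, every limit of the outputs is globally Pareto optimal and no worse than the initial distribution in any objective. This requires neither log-concavity nor a log-Sobolev inequality. If moreover the potentials are Lipschitz perturbations of a common quadratic, exponential weights select the distribution that maximizes the smallest improvement, and a Matérn kernel gives polynomial Wasserstein rates.

## 1 Introduction

Posterior sampling, the training of wide networks and generative modeling can all be posed as minimizing a functional over $\mathcal P_2(\mathbb R^d)$, the distributions with finite second moment. Particle methods such as Stein variational gradient descent (SVGD) (Liu and Wang, 2016) represent the current distribution by $m$ points. They estimate a descent direction from these points and then move the same points along it.

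When several functionals $F_1,\dots,F_K$ compete, one seeks a Pareto optimal distribution, preferably one that improves on the starting point in every objective. Nguyen, Mamitsuka and Nakamura (2025) call this Multi-Objective Distributional Optimization (MODO). Their Multiple Wasserstein Gradient Descent (MWGraD) combines estimated gradients with adaptive weights. They bound the squared norm of the combined gradient by $O(\epsilon^2)+3\sigma^2$, assuming geodesically smooth objectives and gradient errors of size at most $\sigma$ at every iteration.

This leaves open whether the particle algorithm works. Their main objective, the Kullback–Leibler (KL) divergence, is not geodesically smooth, since it is infinite on a dense set. More seriously, nothing bounds $\sigma$. After one step the particles are dependent, and both the fields and the weights may overfit them.

The closest earlier result is that of Banerjee, Balasubramanian and Ghosal (2025). They obtain the Monte Carlo rate for single-target SVGD by following the entropy of the joint law of the particles. Their argument needs a smooth, invertible update, and adaptive choices destroy this property. The min-norm direction is in general only Hölder continuous (Svaiter, 2018), projection onto the simplex is not injective, and a trained network can depend discontinuously on its data.

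We require no regularity of these choices. For a sequence of choices fixed in advance, a change of variables shows that the sample overstates its gain in entropy only with probability exponentially small in $m$. Such a probability survives a union bound over all sequences. A step described by $I$ nats is therefore charged $I/m$, while it gains order $\epsilon^2$ as long as the particles are not $\epsilon$-stationary. For smooth confining energies plus entropy, this gives four results.

1. **Termination without an error floor** (Theorem 1). With fixed step sizes, the algorithm reaches Stein discrepancy below $\epsilon$ in order $\epsilon^{-2}$ steps, using order $I\epsilon^{-2}$ particles.
2. **Global Pareto optimality** (Theorem 2). If the energies are convex along mixtures and the fields are rich enough, all many-particle limits are Pareto optimal and no worse than the initialization.
3. **Wasserstein rates** (Theorem 3). These hold for a Matérn kernel when, in addition, the potentials are Lipschitz perturbations of a common quadratic.
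4. **A lower bound** (Theorem 4). For some classes of fields, a small constant times $I\epsilon^{-2}$ particles cannot form any $\epsilon$-stationary configuration.

Our variants take inner products of kernel fields in the reproducing kernel Hilbert space (RKHS), and score learned fields by their directional derivatives. Section 4.1 explains how this differs from the original implementation.

## 2 Related Works

**Distributional Optimization.** Shi and Mackey (2023) proved a first, very slow, finite-particle rate for SVGD. Das and Nagaraj (2023) obtain polynomial rates by spending fresh particles at each step. The discrete-time theorem of Banerjee et al. (2025) uses steps that shrink polynomially in $m$, and at least $m^2$ iterations. Balasubramanian, Banerjee and Korba (2026) study uniform-in-time propagation of chaos, and Chazal et al. (2025) extend Stein discrepancies and SVGD to a single nonlinear entropic objective.

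Learned velocity fields appear in di Langosco et al. (2021), Dong et al. (2023), and Boffi and Vanden-Eijnden (2023). The guarantees we know for such methods involve the population error of the field or Grönwall estimates (Li and Liu, 2026).

**Multi-Objective Optimization (MOO).** The min-norm rule is that of the multiple gradient descent algorithm (Désidéri, 2012). MT-SGD (Phan et al., 2022) applies it to SVGD fields. Nguyen et al. (2026) and Nguyen (2026) analyze flows and proximal methods for MODO under convexity assumptions. We know of no earlier finite-particle rate for MT-SGD.

**Information Bounds.** Our main lemma combines the joint Jacobian viewpoint of Banerjee et al. with two older ideas. One is the exponential identity of Jarzynski (1997) and its feedback version (Sagawa and Ueda, 2010). The other is the description-length bound of Barron and Cover (1991), which Dwork et al. (2015) use in a similar form for adaptive data analysis.

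## 3 Preliminaries

### 3.1 Objective Functionals

We consider
$$F_k=E_k+H,\qquad E_k(q)=\int g_k\,dq+G_k(q),\qquad H(q)=\int q\log q,$$
with $H(q)=\infty$ when $q$ has no density. Let $\mathcal W$ be the probability simplex in $\mathbb R^K$. A subscript $w\in\mathcal W$ denotes a weighted sum, as in $F_w=\sum_k w_kF_k$. We write $W_1$ for the 1-Wasserstein distance. A first variation $\delta G$ satisfies
$$G(q')-G(q)=\int_0^1\!\!\int\delta G\big(q+\theta(q'-q)\big)\,d(q'-q)\,d\theta .$$
Put $\delta E_k(q)=g_k+\delta G_k(q)$ and $b_k(q,x)=\nabla\delta E_k(q)(x)$.

**Assumption 1 (Smoothness and confinement).** The functions $g_k$ and $\delta G_k(q)$ are $C^1$, $G_k\ge0$, and $\nabla\delta G_k(q)(x)$ is bounded in $(q,x)$. For some $0<a\le L$,
$$g_k(x)\ge a|x|^2+\tfrac d2\log\tfrac{2\pi}{a}+2,\qquad |b_k(q,x)-b_k(q',x')|\le\tfrac L2\big(|x-x'|+W_1(q,q')\big).$$

The additive constant is only a normalization. The next two assumptions are used where stated.

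**Assumption 2 (Convexity along mixtures).** $G_k(q')\ge G_k(q)+\int\delta G_k(q)\,d(q'-q)$ for all $q,q'$.

**Assumption 3 (Common Gaussian part).** For some $\lambda>0$, every $g_k-\frac\lambda2|\cdot|^2$ is Lipschitz.

Multi-target sampling is the case $G_k=0$, where $F_k$ is, up to a constant, the KL divergence to $\pi_k\propto e^{-g_k}$. The multimodal Gaussian mixtures used by Nguyen et al. (2025) satisfy all three assumptions. So does a squared Gaussian-kernel maximum mean discrepancy to a dataset, plus the KL divergence to a common isotropic Gaussian prior.

### 3.2 Pareto Optimality and Stationarity for Particles

A distribution $\mu$ is *Pareto optimal* if no $q\in\mathcal P_2(\mathbb R^d)$ has $F_k(q)\le F_k(\mu)$ for all $k$ with one inequality strict.

For a $C^1$ vector field $v$, let $\|v\|_{C^1}=\sup_x(|v|^2+\|\nabla v\|_F^2)^{1/2}$ and
$$S_k(q,v)=\int\big[b_k(q,x)\cdot v(x)-\operatorname{div}v(x)\big]\,dq(x).$$
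For a smooth density, $S_k(q,v)$ is the rate at which $F_k$ decreases when mass moves along $-v$. It is also defined for empirical measures. Given a class $\mathcal U$ of fields, the *Stein discrepancy* is
$$D(q,w)=\sup_{u\in\mathcal U}S_w(q,u).$$
We call $q$ *$\epsilon$-stationary* if $D(q,w)<\epsilon$ for some $w\in\mathcal W$. Taking the unit ball of $L^2(q)$ as $\mathcal U$ would give the gradient norm of Nguyen et al. (2025). Our classes give a weaker quantity, which is finite for particles.

For $X=(x_1,\dots,x_m)$, write $q_X=\frac1m\sum_i\delta_{x_i}$ and $\|X\|^2=\frac1m\sum_i|x_i|^2$.

## 4 Multiple Wasserstein Gradient Descent with Reused Particles

### 4.1 Algorithm and Implementation

Draw $X^{(0)}$ as an i.i.d. sample from a density $\mu_0\in\mathcal P_2(\mathbb R^d)$ with $\int\mu_0|\log\mu_0|<\infty$. Write $q^{(t)}=q_{X^{(t)}}$. At iteration $t$ the algorithm has weights $w^{(t)}$ and working weights $\bar w^{(t)}$, which are equal unless rounding is specified. It proceeds as follows.

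1. If $D(q^{(t)},\bar w^{(t)})<\epsilon$, set $\tau=t$ and output $q^{(\tau)}$.
2. Choose a field $v^{(t)}$ of size $n_t$, as described below.
3. Set $x_i^{(t+1)}=x_i^{(t)}-\alpha v^{(t)}(x_i^{(t)})$ and $s^{(t)}_k=S_k(q^{(t)},v^{(t)})$.
4. Update the weights.

**Learned Fields.** Here $\mathcal U$ is any finite class with $\|u\|_{C^1}\le1$, fixed before the particles are drawn. For example, normalized smooth networks with a given architecture have $\log|\mathcal U|$ at most their size in bits. Choose any $u\in\mathcal U$ with $S_{w^{(t)}}(q^{(t)},u)\ge\epsilon$, and set $v^{(t)}=\epsilon u$ and $n_t=\epsilon$.

The choice may depend on the whole history in any way. A *run* is any sequence of iterates consistent with the rules. Unlike the original MWGraD-NN, this variant scores a field by $S_w$ rather than by a variational form of the divergence. We put $\nu=d$ for this variant.

**Kernel Fields.** Let $\kappa(x,y)=\mathbb E\cos(\omega\cdot(x-y))$. We assume that $\omega$ has a positive rotation-invariant density, that $\mathbb E\,\omega\omega^\top=\mathrm{Id}$, and that $\nu=\mathbb E|\omega|^4/d$ is finite. Then $\nu\ge d$. The Gaussian kernel $e^{-|x-y|^2/2}$ has $\nu=d+2$, and other bandwidths follow by rescaling space.

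Let $\mathcal K$ be the corresponding RKHS of vector fields, and let $\mathcal U$ be its unit ball. The SVGD field
$$v_{X,w}=\frac1m\sum_i\big[\kappa(\cdot,x_i)\,b_w(q_X,x_i)-\nabla_2\kappa(\cdot,x_i)\big]$$
satisfies $\langle v_{X,w},u\rangle_\kappa=S_w(q_X,u)$. We set $v^{(t)}=v_{X^{(t)},\bar w^{(t)}}$ and $n_t=\|v^{(t)}\|_\kappa=D(q^{(t)},\bar w^{(t)})$.

Fix a budget $\Delta>0$ and define
$$\rho=1+\sqrt{2(\Delta+1)/a},\qquad B^2=\big(\max_k|b_k(\delta_0,0)|+L\rho\big)^2+\nu .$$
For $\eta\le1$, the grid $\mathcal W_\eta=\mathcal W\cap\lceil K/\eta\rceil^{-1}\mathbb Z^K$ has at most $(9/\eta)^K$ points and approximates every weight vector within $\eta$ in $\ell_1$. In the *rounded* kernel variant, $\bar w^{(t)}$ is such an approximation of $w^{(t)}$ with $\eta=\epsilon^2/(12B^2)$. In the *exact* kernel variant, $\bar w^{(t)}=w^{(t)}$.

**Update of $w^{(t)}$.** We allow three rules, each with a slack $R$. The first two start from uniform weights.

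| Rule | Update | Condition | $R$ |
|---|---|---|---|
| Projected | $w^{(t+1)}=\Pi_{\mathcal W}(w^{(t)}-\beta s^{(t)})$ | $\beta\le1/(2KB^2)$ | $\alpha/\beta$ |
| Exponential | $w_k^{(t+1)}\propto w_k^{(t)}e^{-\beta s_k^{(t)}}$ | $\beta\le1/(2B^2)$ | $\alpha\log K/\beta$ |
| Min-norm (kernel only) | $w^{(t)}\in\arg\min_w D(q^{(t)},w)$ | none | $0$ |

The exact kernel variant with the min-norm rule is MT-SGD with a fixed kernel and exact gradients. The projected rule is the one-step update of MWGraD, with the Gram matrix of the kernel fields taken in $\mathcal K$ instead of $L^2(q)$.

This change is needed for common descent. Take $d=1$, the Gaussian kernel, $q=\mathcal N(0,1)$, and Gaussian targets whose Wasserstein gradients at $q$ are $(2-7x)/8$ and $9x/8$. For gradients $c+c'x$, the squared norm of the smoothed field is proportional to $c^2+c'^2/8$ in $L^2(q)$, and to $c^2+c'^2/3$ in $\mathcal K$. Equal weights minimize the $L^2(q)$ norm. But they give $S_1\propto2-7/3<0$, so the step increases $F_1$.

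### 4.2 Convergence Analysis

Let $T=4(\Delta+1)/(\alpha\epsilon^2)$. The information charged per step is
$$I=\begin{cases}\log(2|\mathcal U|)&\text{learned fields},\\ d+2K\log(15B/\epsilon)&\text{rounded kernel variant},\\ d+2K\log(15B/\epsilon)+KT&\text{exact kernel variant}.\end{cases}$$
Since $H(q^{(t)})=\infty$, we follow the computable quantities
$$\hat H^{(t)}=\int\log\mu_0\,dq^{(0)}+\sum_{j<t}\Big[\alpha\int\operatorname{div}v^{(j)}dq^{(j)}+\alpha^2n_j^2+\frac Im\Big],\qquad \hat F_k^{(t)}=E_k(q^{(t)})+\hat H^{(t)} .$$

**Theorem 1.** *Let Assumption 1 hold. Let $\epsilon\in(0,1]$ and $\alpha\le1/(4L+8B)$, and use a rule from the table with $R\le1$. Suppose that*
$$m\ge\frac{8I}{\alpha\epsilon^2}.$$
*Then the following holds on an event of probability at least $1-2e^{-m}$. If $\min_k\hat F_k^{(0)}\le\Delta$, every run stops at some $\tau\le T$, and for all $t\le\tau$ and all $k$,*
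$$\frac a2\|X^{(t)}\|^2\le\hat F_k^{(t)}\le\hat F_k^{(0)}+R-\frac\alpha4\sum_{j<t}n_j^2.\tag{1}$$

The proof is in Appendix A. The condition on $\hat F^{(0)}$ can be checked before the run, and its probability tends to one when $\Delta>\min_kF_k(\mu_0)$. For $K\ge2$, the largest admissible step sizes give the following bounds. Hidden constants are polynomial in $L$, $B$ and $\Delta$.

| Variant | Iterations | Particles |
|---|---|---|
| Learned, exponential | $O(\epsilon^{-2}\log K)$ | $O(\epsilon^{-2}\log(2\lvert\mathcal U\rvert)\log K)$ |
| Rounded kernel, min-norm | $O(\epsilon^{-2})$ | $\tilde O(K\epsilon^{-2})$ |
| Rounded kernel, projected | $O(K\epsilon^{-2})$ | $\tilde O(K^2\epsilon^{-2})$ |
| Exact kernel, min-norm | $O(\epsilon^{-2})$ | $O(K\epsilon^{-4})$ |

For $K=1$ rounding has no effect. The theorem then gives plain SVGD the Monte Carlo rate, up to a logarithm, with a step size independent of $m$.

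We next turn to the true objectives. Call classes $\mathcal U_m$ *asymptotically dense* if every $u\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $\|u\|_{C^1}<1$ is the limit of some $u_m\in\mathcal U_m$, locally uniformly together with first derivatives. Let
$$J(q)=\max_k\,[F_k(q)-F_k(\mu_0)].$$
Minimizing $J$ maximizes the smallest improvement, as in the egalitarian solution of Kalai (1977).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\Delta>\min_kF_k(\mu_0)$. Start from the first $m$ terms of an i.i.d. sequence with law $\mu_0$. Let $m\to\infty$ with $\epsilon\to0$ and $R\to0$, where the parameters satisfy the conditions of Theorem 1 for large $m$. Use a fixed kernel or asymptotically dense classes. Then almost surely:*

*(a) The outputs exist for large $m$ and are relatively compact in $W_1$. Every limit point $\mu$ is Pareto optimal and satisfies $F_k(\mu)\le F_k(\mu_0)$ for all $k$.*

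*(b) If Assumption 3 also holds, the rule is exponential and $\alpha\to0$, then $J$ has a unique minimizer $\mu^*$ and the outputs converge to it in $W_1$.*

For example, $\alpha=\epsilon=m^{-1/7}$ with a fixed admissible $\beta$ works for every variant, provided $\log|\mathcal U_m|\le\sqrt m$ in the learned case. The fields are never required to approximate the Wasserstein gradients along the trajectory. The proof is in Appendix B.

For explicit rates, take the Matérn kernel whose spectral density is proportional to $(1+c|\omega|^2)^{-\ell}$, where $\ell=\lfloor d/2\rfloor+3$ and $c$ normalizes the covariance. Its RKHS norm is equivalent to the Sobolev norm of order $\ell$.

**Theorem 3.** *Let Assumptions 1–3 hold and use this kernel. Under the conditions of Theorem 1, on its event, and when $\min_k\hat F_k^{(0)}\le\Delta$, the output is within $W_1$-distance $C\epsilon^{1/(d+4)}$ of a Pareto optimal distribution. With the exponential rule,*
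$$W_1(q^{(\tau)},\mu^*)^2\le C\big(\epsilon^{1/(d+4)}+\alpha+R+W_1(q^{(0)},\mu_0)\big).$$
*The constant $C$ depends on the objectives, $d$ and $\Delta$, but not on $m,\epsilon,\alpha,\beta$.*

The proof is in Appendix C. Unlike the constants of Theorem 1, this $C$ can be exponentially large for multimodal targets.

Finally, the charge for information cannot be avoided.

**Theorem 4.** *Let $d=1$ and let every objective be the KL divergence to $\mathcal N(0,1)$. For all $m\ge1$ and $\epsilon\in(0,1/40]$, there is a finite class $\mathcal U$ of fields with $\|u\|_{C^1}\le1$ and*
$$\log|\mathcal U|\le C_0\big(m\epsilon^2+\log(m/\epsilon)\big),$$
*such that no configuration of $m$ particles is $\epsilon$-stationary. Here $C_0$ is a universal constant.*

Thus, when $m\epsilon^2\ge\log(m/\epsilon)$, no algorithm improves on our particle count for general finite classes by more than a factor $O(\log K)$. The proof is in Appendix D.

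## 5 Conclusion

For smooth confining energies with entropy, reusing particles costs at most the description length of the adaptive choices, plus $d$ nats per step for kernel self-interaction. This gives finite-particle, discrete-time guarantees for kernel and learned versions of MWGraD. With convexity along mixtures and rich enough fields, it also gives global Pareto optimality.

The analysis does not cover the Blob variant, critics trained on a variational form, or objectives without an entropy term. It remains open whether exact kernel weights attain the particle count of rounded ones.

## References

- Balasubramanian, Banerjee and Korba (2026). Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149.
- Banerjee, Balasubramanian and Ghosal (2025). Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*; arXiv:2409.08469.
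- Barron and Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
- Boffi and Vanden-Eijnden (2023). Probability flow solution of the Fokker–Planck equation. *Mach. Learn.: Sci. Technol.*
- Bolley and Villani (2005). Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse*.
- Chazal, Kanagawa, Shen, Korba and Oates (2025). A computable measure of suboptimality for entropy-regularised variational objectives. Preprint.
- Chen, Goldstein and Shao (2011). *Normal Approximation by Stein's Method*. Springer.
- Das and Nagaraj (2023). Provably fast finite particle variants of SVGD via virtual particle stochastic approximation. *NeurIPS*.
- Désidéri (2012). Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*
- di Langosco, Fortuin and Strathmann (2021). Neural variational gradient descent. Preprint.
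- Dong, Wang, Lin and Zhang (2023). Particle-based variational inference with preconditioned functional gradient flow. *ICLR*.
- Dwork, Feldman, Hardt, Pitassi, Reingold and Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Eberle (2016). Reflection couplings and contraction rates for diffusions. *Probab. Theory Relat. Fields*.
- Freund and Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*
- Gorham and Mackey (2017). Measuring sample quality with kernels. *ICML*.
- Hu, Ren, Šiška and Szpruch (2021). Mean-field Langevin dynamics and energy landscape of neural networks. *Ann. Inst. H. Poincaré Probab. Stat.*
- Jarzynski (1997). Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*
- Kalai (1977). Proportional solutions to bargaining situations. *Econometrica*.
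- Li and Liu (2026). Variational neural transport for aggregation-diffusion equations. arXiv:2610.12745.
- Liu and Wang (2016). Stein variational gradient descent. *NeurIPS*.
- Nguyen (2026). Accelerated proximal gradient methods for multiobjective optimization over probability measures via Hilbert-space lifting. arXiv:2611.34073.
- Nguyen, Mamitsuka and Nakamura (2025). Multiple Wasserstein gradient descent algorithm for multi-objective distributional optimization. *UAI*; arXiv:2505.18765.
- Nguyen, Nguyen, Nakamura and Mamitsuka (2026). Accelerated multiple Wasserstein gradient flows for multi-objective distributional optimization. arXiv:2601.19220.
- Phan, Tran, Le, Tran, Ho and Phung (2022). Stochastic multiple target sampling gradient descent. *NeurIPS*.
- Sagawa and Ueda (2010). Generalized Jarzynski equality under nonequilibrium feedback control. *Phys. Rev. Lett.*
- Shi and Mackey (2023). A finite-particle convergence rate for Stein variational gradient descent. *NeurIPS*.
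- Svaiter (2018). The multiobjective steepest descent direction is not Lipschitz continuous, but is Hölder continuous. *Oper. Res. Lett.*
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Proof of Theorem 1

Let $\Omega=\{X:\|X\|<\rho\}$. For $X\in\Omega$, Assumption 1 gives $\int|b_k(q_X,\cdot)|^2dq_X+\nu\le B^2$. By Cauchy–Schwarz,
$$|S_k(q_X,v)|\le B\|v\|_{C^1}.\tag{2}$$

The function $\delta E_k(q+\theta(q'-q))-\delta E_k(q)$ is $\frac L2\theta W_1(q,q')$-Lipschitz. Integrating in $\theta$ gives
$$\Big|E_k(q')-E_k(q)-\int\delta E_k(q)\,d(q'-q)\Big|\le\frac L4W_1(q,q')^2.\tag{3}$$

In the scalar RKHS, the functionals $f\mapsto\partial^\gamma f(x)$ with $|\gamma|\le2$ have inner products $\mathbb E[(i\omega)^\gamma(-i\omega)^{\gamma'}]$. This has two consequences.

- **(K1)** The value and the first derivatives at $x$ are orthonormal. Hence $\|v\|_{C^1}\le\|v\|_\kappa$ by Bessel's inequality, and $\|v_{X,w}\|_\kappa\le B$ on $\Omega$ by (2).
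- **(K2)** For fixed $x,b\in\mathbb R^d$, the $d$ components of $u\mapsto\nabla(b\cdot u-\operatorname{div}u)(x)$ are orthogonal functionals on $\mathcal K$, each of squared norm $|b|^2+\nu$.

In all variants, $\|v^{(t)}\|_{C^1}\le n_t$, and $\epsilon\le n_t\le B$ when $t<\tau$ and $X^{(t)}\in\Omega$. Combining (3) with Taylor's formula for $\delta E_k(q^{(t)})$ gives
$$\Big|E_k(q^{(t+1)})-E_k(q^{(t)})+\alpha\int b_k(q^{(t)},\cdot)\cdot v^{(t)}dq^{(t)}\Big|\le\frac L2\alpha^2n_t^2.\tag{4}$$

A *code* $c$ is a field $u\in\mathcal U$ in the learned case, and a weight vector in the kernel case. It determines a field $v_{X,c}$ and its size $n_{X,c}$ as in Section 4.1. Define
$$\Phi_c(X)=\big(x_i-\alpha v_{X,c}(x_i)\big)_i,\qquad h_c(X)=\alpha\int\operatorname{div}v_{X,c}\,dq_X+\alpha^2n_{X,c}^2 .$$
Let $\iota=0$ in the learned case and $\iota=d$ in the kernel case.

**Lemma 5.** *For every code $c$ and every measurable $\psi\ge0$,*
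$$\int_\Omega\psi(\Phi_c(X))\,e^{-mh_c(X)-\iota}\,dX\le\int_{\mathbb R^{md}}\psi(X)\,dX.$$
*In the kernel case, for $X,X'\in\Omega$,*
$$\|v_{X,w}-v_{X',w'}\|_\kappa\le(L+B)\|X-X'\|+B|w-w'|_1.\tag{5}$$

*Proof.* By the area formula, the first claim follows if $\Phi_c$ is Lipschitz and injective on $\Omega$, with $\log\det\nabla\Phi_c\ge-mh_c-\iota$ almost everywhere.

Let $P$ be block diagonal with blocks $\nabla v_{X,c}(x_i)$. For a matrix with $\|Y\|_F\le\frac12$, the power series gives $\log\det(\mathrm{Id}-Y)\ge-\operatorname{tr}Y-\|Y\|_F^2$. Applying this to each block,
$$\log\det(\mathrm{Id}-\alpha P)\ge-mh_c(X).$$
In the learned case $\nabla\Phi_c=\mathrm{Id}-\alpha P$ and $\alpha\|P\|_{\rm op}\le\frac18$, which settles that case.

In the kernel case, put $\mathbf b_i=b_w(q_X,x_i)$. The map $X\mapsto(\mathbf b_i)_i$ is $L$-Lipschitz, so almost everywhere it has a derivative $M$ with $\|M\|_{\rm op}\le L$. Define operators from $\mathcal K$ to $(\mathbb R^{md},\|\cdot\|)$ by
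$$Au=(u(x_i))_i,\qquad Nu=\big(\nabla(\mathbf b_i\cdot u-\operatorname{div}u)(x_i)\big)_i .$$
By (K1) and (K2),
$$\|A\|_{\rm op}\le1,\quad\|A\|_{\rm HS}=\sqrt d,\quad\|N\|_{\rm op}\le B,\quad\|N\|_{\rm HS}\le\sqrt d\,B.$$
Differentiating $\langle v_{X,w},u\rangle_\kappa=\frac1m\sum_i[\mathbf b_i\cdot u(x_i)-\operatorname{div}u(x_i)]$ shows that the locally Lipschitz map $X\mapsto v_{X,w}$ has derivative $A^*M+N^*$. Since $\Omega$ is convex and $v_{X,w}$ is linear in $w$, (5) follows.

Moreover, $\nabla\Phi_w=\mathrm{Id}-\alpha P-\alpha Q$ with $Q=A(A^*M+N^*)$. For $\theta\in[0,1]$,
$$\alpha\|P+\theta Q\|_{\rm op}\le\alpha(L+2B)\le\tfrac14,$$
so $\Phi_w$ is Lipschitz and injective on $\Omega$. As a product of two Hilbert–Schmidt operators, $Q$ has nuclear norm at most $d(L+B)$. Hence
$$\Big|\frac d{d\theta}\log\det(\mathrm{Id}-\alpha P-\theta\alpha Q)\Big|\le\tfrac43\alpha d(L+B)\le d.$$
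Integrating over $\theta\in[0,1]$ finishes the proof. ∎

For a bounded Lipschitz function $f$, let $r_f$ be the probability density proportional to $e^{f(x)-a|x|^2/2}$. The next lemma shows that $\hat H^{(t)}$ obeys the variational inequality of a true negative entropy, whichever choices the run makes.

**Lemma 6.** *Fix $f$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\int\log r_f\,dq^{(t)}\le\hat H^{(t)}+\frac{\log(2/\delta)}m+(1+\operatorname{Lip}f)\,\epsilon$$
*for every run and every $t\le\min(\tau,T+1)$ such that $\|X^{(j)}\|\le\rho-1$ for all $j<t$.*

*Proof.* Let $\mathcal C$ be a finite set of codes. For a fixed word $(c_0,\dots,c_{t-1})\in\mathcal C^t$, put $Y_0=X^{(0)}$, $Y_{j+1}=\Phi_{c_j}(Y_j)$ and
$$Z=\mathbf 1\{Y_0,\dots,Y_{t-1}\in\Omega\}\,\frac{r_f^{\otimes m}(Y_t)}{\mu_0^{\otimes m}(Y_0)}\exp\Big(-\sum_{j<t}\big[mh_{c_j}(Y_j)+\iota\big]\Big).$$
Applying Lemma 5 $t$ times gives $\mathbb EZ\le1$. So the sum of $2^{-t-1}|\mathcal C|^{-t}Z$ over all $t\ge0$ and all words has expectation at most one. By Markov's inequality, with probability at least $1-\delta$, every word with $Y_0,\dots,Y_{t-1}\in\Omega$ satisfies
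$$\int\log r_f\,dq_{Y_t}\le\int\log\mu_0\,dq^{(0)}+\sum_{j<t}\Big[h_{c_j}(Y_j)+\frac{\iota+\log(2|\mathcal C|)}m\Big]+\frac{\log(2/\delta)}m.\tag{6}$$

For learned fields take $\mathcal C=\mathcal U$, and for the rounded variant take the rounding grid. In both cases $\iota+\log(2|\mathcal C|)\le I$ and every run follows a word, so the lemma holds.

For the exact variant, take $\mathcal C=\mathcal W_\eta$ with $\eta=2^{-T-1}\epsilon/(3B)$. Again $\iota+\log(2|\mathcal C|)\le I$. Given a run, let $c_j\in\mathcal C$ be within $\eta$ of $w^{(j)}$, and put $e_j=\|Y_j-X^{(j)}\|+\eta/2$. As long as $Y_j\in\Omega$, (5) and (K1) give
$$\alpha\|v_{Y_j,c_j}-v^{(j)}\|_\kappa\le\tfrac14e_j,\qquad e_{j+1}\le\tfrac54e_j.$$
By induction, $e_j\le(5/4)^j\eta/2\le\epsilon/(6B)$ for $j\le t$, and $Y_j\in\Omega$ for $j<t$. Thus (6) applies to this word.

By (K1) and (K2), $|\operatorname{div}v|\le B\|v\|_\kappa$ and $|\nabla\operatorname{div}v|\le B\|v\|_\kappa$. Therefore
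$$|h_{c_j}(Y_j)-h_{w^{(j)}}(X^{(j)})|\le\big(\tfrac B4+\tfrac B8+\tfrac1{16}\big)e_j\le Be_j,$$
and these errors sum to at most $2\epsilon/3$.

For $t=0$ the two configurations coincide. For $t\ge1$ we have $\|X^{(t)}\|\le\rho-1+\alpha B$, so both $X^{(t)}$ and $Y_t$ lie in $\Omega$. Their averages of $\log r_f$ then differ by at most $(a\rho+\operatorname{Lip}f)e_t$. Since $a\rho\le B$, this is at most $(1+\operatorname{Lip}f)\epsilon/6$. Substituting both error bounds into (6) proves the lemma. ∎

**Lemma 7.** *If $t\le\tau$ and $X^{(j)}\in\Omega$ for $j<t$, then for every $k$,*
$$\alpha\sum_{j<t}s_k^{(j)}\ge\frac\alpha2\sum_{j<t}n_j^2-R.$$

*Proof.* We drop the time index where possible. In the kernel case, $s=\mathbf G\bar w$ and $n^2=\bar w^\top\mathbf G\bar w$, where $\mathbf G$ is the Gram matrix in $\mathcal K$ of the $K$ single-objective fields. Its entries are at most $B^2$ in absolute value.

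For the min-norm rule, optimality gives $(\mathbf Gw)_k\ge w^\top\mathbf Gw$. Hence $s_k\ge n^2-3B^2|w-\bar w|_1\ge\frac34n^2$, which proves the claim.

For the other rules we have $w\cdot s\ge\frac34n^2$. This follows from the choice of $u$ in the learned case, and from $|(w-\bar w)\cdot s|\le\epsilon^2/12$ in the kernel case. Also $|s_k|\le Bn$ by (2). We now use the standard regret arguments (Zinkevich, 2003; Freund and Schapire, 1997).

For the projected rule, let $\mathbf e_k$ be the $k$-th vertex of $\mathcal W$. Then
$$|w^{(j+1)}-\mathbf e_k|^2\le|w^{(j)}-\mathbf e_k|^2-2\beta\big(w^{(j)}\cdot s^{(j)}-s_k^{(j)}\big)+\beta^2KB^2n_j^2 .$$
For the exponential rule, Hoeffding's lemma gives
$$\log\sum_lw_l^{(j)}e^{-\beta s_l^{(j)}}\le-\beta\,w^{(j)}\cdot s^{(j)}+\tfrac12\beta^2B^2n_j^2,$$
and the left sides sum to at least $-\log K-\beta\sum_js_k^{(j)}$. In either case, summing over $j$ and using the condition on $\beta$ yields
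$$\sum_{j<t}\big(w^{(j)}\cdot s^{(j)}-s_k^{(j)}\big)\le\frac R\alpha+\frac14\sum_{j<t}n_j^2 .$$
The claim follows. ∎

*Proof of Theorem 1.* Take the event of Lemma 6 with $f=0$ and $\delta=2e^{-m}$. We argue by induction on $t\le\min(\tau,T+1)$, assuming that $\|X^{(j)}\|\le\rho-1$ for all $j<t$.

Lemma 6 gives $\hat H^{(t)}\ge-\frac a2\|X^{(t)}\|^2-\frac d2\log\frac{2\pi}a-2$. With Assumption 1, this is the left inequality in (1).

Next, (4) and the conditions on $\alpha$ and $m$ give, for $j<t$,
$$\hat F_k^{(j+1)}-\hat F_k^{(j)}\le-\alpha s_k^{(j)}+\Big(1+\frac L2\Big)\alpha^2n_j^2+\frac Im\le-\alpha s_k^{(j)}+\frac\alpha4n_j^2 .$$
Summing and applying Lemma 7 proves the right inequality in (1).

Choose $k$ with $\hat F_k^{(0)}\le\Delta$. Then (1) implies
$$\frac a2\|X^{(t)}\|^2+\frac\alpha4\sum_{j<t}n_j^2\le\Delta+1.\tag{7}$$
So $\|X^{(t)}\|\le\rho-1$, which closes the induction. Since $n_j\ge\epsilon$, (7) also gives $t\le T$. If $\tau>T$, this would fail at $t=\lfloor T\rfloor+1$. Hence $\tau\le T$. ∎

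## Appendix B. Proof of Theorem 2

Let $\mathcal F$ be a countable set of Lipschitz functions that is uniformly dense in $C_c(\mathbb R^d)$. Apply Theorem 1, and apply Lemma 6 with $\delta=m^{-2}$ to each $f\in\mathcal F$. By Borel–Cantelli, almost surely each of these events holds for all large $m$. Each $G_k$ is $W_1$-Lipschitz, so the strong law gives $\hat F_k^{(0)}\to F_k(\mu_0)$. Fix such an outcome.

By (7), the outputs $q_m$ have bounded second moments, so they are relatively compact in $W_1$. Take a subsequence along which $q_m\to\mu$ and the final working weights $w_m$ converge to some $w$. Then $\mu\in\mathcal P_2(\mathbb R^d)$.

**Pareto optimality.** Suppose that $u_m\to u$ locally uniformly together with first derivatives, with bounded $C^1$ norms. The fields $b_k(q_m,\cdot)$ converge uniformly to $b_k(\mu,\cdot)$, which has linear growth. The moment bound therefore gives $S_{w_m}(q_m,u_m)\to S_w(\mu,u)$.

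In the learned case, the stopping rule and density give $S_w(\mu,u)\le0$ for all $u\in C_c^\infty$. Replacing $u$ by $-u$ gives equality.

In the kernel case we get $S_w(\mu,u)=0$ for all $u\in\mathcal K$. Take $u$ to be $\kappa(\cdot,y)$ times a constant vector, for every $y$. Since the spectral density is positive, Fourier uniqueness shows that the continuous function
$$\omega\mapsto\int(b_w(\mu,x)-i\omega)\,e^{i\omega\cdot x}\,d\mu(x)$$
vanishes. So again $S_w(\mu,u)=0$ for all $u\in C_c^\infty$.

This identity extends to $u\in C_c^1$. Let $V=\delta E_w(\mu)$ and take $u=e^V\phi$. We obtain $\int e^V\operatorname{div}\phi\,d\mu=0$ for every test field $\phi$, so $\mu\propto e^{-V}$. As in Hu et al. (2021), Assumption 2 now gives, for all $q\in\mathcal P_2(\mathbb R^d)$,
$$F_w(q)-F_w(\mu)\ge\int V\,d(q-\mu)+H(q)-H(\mu)=\mathrm{KL}(q\|\mu).\tag{8}$$
If $F_k(q)\le F_k(\mu)$ for all $k$, this forces $q=\mu$. Thus $\mu$ is Pareto optimal.

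**Improvement.** By Lemma 6 and (1), for each $f\in\mathcal F$,
$$\int(g_k+\log r_f)\,dq_m+G_k(q_m)\le F_k(\mu_0)+o(1).$$
The integrand is continuous and bounded below, so the inequality passes to the limit:
$$E_k(\mu)+\int\log r_f\,d\mu\le F_k(\mu_0).$$
The Donsker–Varadhan formula reads $\mathrm{KL}(\mu\|r_0)=\sup_f\{\int f\,d\mu-\log\int e^f dr_0\}$, where the supremum is over bounded continuous $f$. By bounded pointwise approximation it may be restricted to $\mathcal F$. Hence $\sup_{f\in\mathcal F}\int\log r_f\,d\mu=H(\mu)$, which proves (a).

**Selection.** Define
$$\Gamma(q,q',w)=\max_k\,[E_k(q)-E_k(q')]-[E_w(q)-E_w(q')]\ge0 .$$
This depends only on the differences $E_k-E_l$. Under Assumption 3 it is therefore $W_1$-Lipschitz in $q$ and $q'$.

With the exponential rule, $w_k^{(\tau)}\propto e^{\beta y_k/\alpha}$, where $y_k=-\alpha\sum_{j<\tau}s_k^{(j)}$. Since the entropy of a weight vector is at most $\log K$, we have $w^{(\tau)}\cdot y\ge\max_ky_k-R$. By (4) and (7), $E_k(q^{(\tau)})-E_k(q^{(0)})$ equals $y_k$ plus a term independent of $k$, up to an error of at most $2L(\Delta+1)\alpha$. Rounding the weights changes $\Gamma$ by at most $C\epsilon$. Consequently, for every $q$,
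$$\Gamma(q,\mu_0,\bar w^{(\tau)})\le R+C\big(\alpha+\epsilon+W_1(q,q^{(\tau)})+W_1(q^{(0)},\mu_0)\big).\tag{9}$$

Taking $q=\mu$ and passing to the limit gives $J(\mu)=F_w(\mu)-F_w(\mu_0)$. By (8),
$$J(q)\ge F_w(q)-F_w(\mu_0)\ge J(\mu)+\mathrm{KL}(q\|\mu).\tag{10}$$
So every limit point is the unique minimizer of $J$, which proves (b). ∎

## Appendix C. Proof of Theorem 3

We use two published results.

- **Contraction** (Eberle, 2016). Suppose that $\nabla V$ is Lipschitz and $\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge\lambda|x-y|^2-\Lambda|x-y|$ with $\lambda>0$. Then the Langevin semigroup of $V$ satisfies $\operatorname{Lip}(P_tf)\le Ce^{-ct}\operatorname{Lip}f$. The constants depend only on $\lambda$, $\Lambda$ and the Lipschitz constant.
- **Transport inequality** (Bolley and Villani, 2005). If $\int e^{c|x|^2}d\mu\le C'$ with $c>0$, then $W_1(\cdot,\mu)^2\le C\,\mathrm{KL}(\cdot\|\mu)$, where $C$ depends only on $c$ and $C'$.

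Under Assumptions 1 and 3, both apply to every potential $\delta E_w(q)$ and its Gibbs measure, with constants uniform in $w$ and $q$.

Write $q=q^{(\tau)}$, $w=\bar w^{(\tau)}$, $V=\delta E_w(q)$, $\pi\propto e^{-V}$ and $r=\epsilon^{1/(d+4)}$. We first bound $W_1(q,\pi)$ by smoothing a Stein solution, following Gorham and Mackey (2017).

For a 1-Lipschitz $f$, the field $u=\nabla\int_0^\infty(P_tf-\int f\,d\pi)\,dt$ is bounded by $C$. In the sense of distributions it solves
$$\nabla V\cdot u-\operatorname{div}u=f-\int f\,d\pi .$$
Let $\zeta_r$ be a standard mollifier of radius $r$, and let $\chi$ be a smooth compactly supported cutoff equal to one on the unit ball. Put $u_r(x)=\chi(rx)(u*\zeta_r)(x)$. Since $f$ and $\nabla V$ are Lipschitz and $u$ is bounded,
$$\nabla V\cdot u_r-\operatorname{div}u_r=\chi(rx)\Big(f-\int f\,d\pi\Big)+O(r)$$
uniformly in $x$. We have $|f(x)-\int f\,d\pi|\le C(1+|x|)$ and $\int|x|^2dq\le\rho^2$, so removing the cutoff changes the $q$-integral by $O(r)$.

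The derivatives of $u_r$ up to order $\ell$ are $O(r^{-\ell})$, and its support has volume $O(r^{-d})$. Thus $\|u_r\|_\kappa\le Cr^{-\ell-d/2}\le Cr^{-d-3}$. Since $D(q,w)<\epsilon$, taking the supremum over $f$ gives
$$W_1(q,\pi)\le C(\epsilon r^{-d-3}+r)\le Cr.$$

For any $q'$, Assumption 2, the Gibbs variational principle and (3) give
$$F_w(q')\ge E_w(q)+\int V\,d(\pi-q)+H(\pi)\ge F_w(\pi)-Cr^2.\tag{11}$$
Appendix B, applied to the single objective $F_w$, provides a distribution $\mu_w\propto e^{-\delta E_w(\mu_w)}$ that satisfies (8). It is therefore Pareto optimal. By (8) and (11), $\mathrm{KL}(\pi\|\mu_w)\le Cr^2$. The transport and triangle inequalities give $W_1(q,\mu_w)\le Cr$.

For the exponential rule, (10) and (11) give
$$\mathrm{KL}(\pi\|\mu^*)\le J(\pi)-J(\mu^*)\le Cr^2+\Gamma(\pi,\mu_0,w).$$
Bound the last term by (9), and apply the transport and triangle inequalities once more. ∎

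## Appendix D. Proof of Theorem 4

Put $\theta=40\epsilon\le1$. For $\sigma\in\{\pm1\}^{4m+1}$, let $f_\sigma$ be the piecewise linear function on $[0,1]$ with value $\sigma_j$ at $j/(4m)$, for $j=0,\dots,4m$. For $y\in[0,1]^m$, let
$$A_\sigma(y)=\frac1m\sum_if_\sigma(y_i)-\int_0^1f_\sigma\le2 .$$

Fix $y$. For each $y_i$, mark both endpoints of one cell containing it, so that at most $2m$ nodes are marked. Let $\mathbb P$ be the uniform law on signs. Under $\mathbb Q$, let the signs be independent, with mean $\theta$ at marked nodes and mean zero elsewhere.

Then $\mathbb E_{\mathbb Q}A_\sigma(y)\ge\theta/2$, so $\mathbb Q(A_\sigma(y)\ge\theta/4)\ge\theta/8$. Since $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le(1+\theta^2)^{2m}$, Cauchy–Schwarz gives
$$\mathbb P\big(A_\sigma(y)\ge\theta/4\big)\ge\frac{\theta^2}{64}e^{-2m\theta^2}.$$

Take a net of $[0,1]^m$ with radius $\theta/(64m)$ in the maximum norm and at most $(64m/\theta)^m$ points. Draw
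$$n=\big\lceil64\,\theta^{-2}e^{2m\theta^2}\,m\log(64m/\theta)\big\rceil+1$$
independent uniform sign vectors. By a union bound, with positive probability every net point has $A_\sigma\ge\theta/4$ for one of them. Fix such a collection. Each $f_\sigma$ is $8m$-Lipschitz, so every $y\in[0,1]^m$ has $A_\sigma(y)\ge\theta/8$ for some $\sigma$ in the collection.

Let $\Psi$ be the standard normal distribution function. The function $h_\sigma=f_\sigma\circ\Psi-\int_0^1f_\sigma$ is continuous, has Gaussian mean zero, and is bounded by $2$. For such a function $h$, the bounded solution of $xu-u'=h$ is $C^1$ and satisfies
$$\|u\|_\infty\le\sqrt{\pi/2}\,\|h\|_\infty,\qquad\|u'\|_\infty\le2\|h\|_\infty$$
(Chen, Goldstein and Shao, 2011, Lemma 2.4). The solutions $u_\sigma$ therefore have $\|u_\sigma\|_{C^1}\le5$.

Let $\mathcal U$ consist of the fields $u_\sigma/5$ for $\sigma$ in the collection. For every configuration $X$ and every $w$,
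$$D(q_X,w)=\frac15\max_\sigma A_\sigma\big(\Psi(x_1),\dots,\Psi(x_m)\big)\ge\frac\theta{40}=\epsilon .$$
Finally, $\log|\mathcal U|\le\log n\le C_0(m\epsilon^2+\log(m/\epsilon))$. ∎
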